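# Heavy-Tailed Random Signals for One-Pass Graph Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**: Random wavelet features approximate a graph kernel by filtering slightly more Gaussian signals than the target rank, which can be proportional to the number $N$ of nodes. We ask how many signals are needed when they are drawn in advance and filtered once, and whether their distribution matters.

We answer both questions up to logarithmic factors. For Gaussian signals modulated by amplitudes of tail index $\alpha\in[1,2]$, about $N^{1-1/\alpha}\varepsilon^{-2/\alpha}$ signals are necessary and sufficient to recover the usual kernels of an unknown regular weighted graph with spectral error $\varepsilon$. Plain Gaussian signals require $\sqrt N/\varepsilon$, and their Fourier or Hadamard substitutes do no better. With Cauchy tails, $O(\varepsilon^{-2}\log^4N)$ signals suffice on every graph with known degrees, whatever the rank or bandwidth of the kernel. The main tool is an estimator for the symmetric mean of a random matrix $X$ that needs a bound on $\mathbb E X^\top X$ but none on $\mathbb E XX^\top$.

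## 1 Introduction

A graph kernel $\Gamma=h(L)$ is a function of the graph Laplacian that measures similarity between nodes. Applying it to a signal is usually much easier than forming it. When the kernel describes diffusion on an unknown network, responses to input signals may be the only data available.

De Bassompierre, Delvenne and Jacques [1] build node embeddings by filtering $K+r$ Gaussian signals, orthogonalizing the result, and filtering again. The error is comparable to that of the best rank-$K$ approximation. As in the randomized SVD [2], the number of signals grows with the rank. For a fixed kernel on a long cycle, any fixed accuracy therefore takes $\Theta(N)$ signals. The Gaussian distribution is chosen in [1] for convenience, with Fourier and Hadamard matrices suggested as alternatives.

For a general positive semi-definite (psd) matrix, such as a random projector of rank $K$, the dependence on $K$ cannot be avoided. Graph kernels have more structure: after rescaling by the degrees, their rows are bounded in $\ell_1$. We ask how many random signals such a matrix requires, and which distribution they should have.

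*Contributions:* We study the one-pass problem, in which a signal matrix $G$ is drawn in advance and only $\Gamma G$ is observed. For each kernel listed in [1] and all small $\varepsilon$, we determine the number of signals needed for error $\varepsilon$ in the worst case over regular weighted graphs. The entries below hold up to logarithmic factors and are capped at $N$.

| Signals | Number needed |
|---|---|
| Deterministic | $N$ |
| Gaussian | $\sqrt N/\varepsilon$ |
| Tail index $\alpha\in(1,2)$ | $N^{1-1/\alpha}\varepsilon^{-2/\alpha}$ |
| Tail index $1$ (optimal among all distributions) | $\varepsilon^{-2}$ |

The upper bounds are in Proposition 4 and the lower bounds in Proposition 6. Proposition 5 extends the last line to arbitrary degrees, and gives embeddings of every dimension from the same signals.

## 2 Related work

One-pass low-rank sketches [3] also use a number of signals proportional to the rank. Compressive spectral clustering [4] filters only logarithmically many signals, but it controls pairwise distances rather than the spectral norm. Graph random features [5] need to run random walks on the graph.

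The closest results are those of Jambulapati, Shiragur and Sidford [6] and their extension [7]. They recover Laplacians and related matrices from $\mathrm{poly}(\log N,1/\varepsilon)$ matrix-vector products, up to logarithms of condition numbers. Their guarantee is relative, hence stronger than ours, but the queries are computed from earlier answers. We use no adaptivity and obtain the optimal power of $\varepsilon$. Schäfer and Owhadi [8] recover elliptic solution operators from polylogarithmically many products, designed using the known geometry of the domain. Recent work on sparse and general structured families [9, 10, 11] measures error in the Frobenius norm. We know of no earlier one-pass spectral guarantee with polylogarithmically many signals on an unknown graph, nor of a determination of how this number depends on the distribution of the signals.

Several ingredients come from elsewhere. Part 1 of our method is a variant of precision sampling and $\ell_p$ sampling [12, 13], and Part 2 is standard thresholding. Part 3 is the new step. It differs from Minsker's matrix mean estimator [14], whose guarantee involves both matrix variances. It combines a smooth triangular truncation with a look-ahead normalization familiar from online regression [15]. Our lower bounds use Gaussian rotation invariance as in [16], and Gaussian edge weights as masking noise as in [17].

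## 3 Mathematical tools

*3.A. Graph kernels:* Let $W$ be the weight matrix of an undirected graph on $N\ge3$ nodes, with loops allowed. Let $D=\operatorname{diag}(d_i)$ contain its positive degrees. We call the graph regular if the $d_i$ are equal. The normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$ in $[0,2]$. A kernel is $\Gamma=h(L)$, with $h\ge0$ decreasing and $h(0)=1$.

Suppose that $h(\lambda)=\sum_kc_k(1-\lambda)^k$ with $\kappa_h:=\sum_k|c_k|<\infty$. Since $D^{-1}W$ is stochastic, the matrix
$$D^{-1/2}\Gamma D^{1/2}=\sum_kc_k(D^{-1}W)^k$$
has absolute row sums at most $\kappa_h$. On a regular graph this matrix is $\Gamma$ itself. The regularized Laplacian, two-step random walk and diffusion kernels of [1] have $\kappa_h=1$ for all values of their parameters. The inverse cosine kernel has $\kappa_h\le e^{\pi/4}$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{sym}Z=(Z+Z^\top)/2$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha$, and also on $h$ in the lower bounds.

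*3.B. Random signals:* Let $\ell=\lceil C_0\log N\rceil$ for a large absolute constant $C_0$. A *batch of $\alpha$-signals* is an $N\times\ell$ matrix with rows $\rho_jg_j^\top$. The $g_j\sim\mathcal N(0,I_\ell)$ and the amplitudes $\rho_j$ are all independent.

- For $1\le\alpha<2$, we take $\mathbb P(\rho_j>t)=t^{-\alpha}$ for $t\ge1$.
- For $\alpha=2$, we take $\rho_j=1$. These are the Gaussian signals of [1].

A set of $S$ such signals, with $S$ a multiple of $\ell$, consists of $S/\ell$ independent batches. A *decoder* computes an estimate $\tilde\Gamma$ from the signals $G$, their amplitudes, and $\Gamma G$. It may be randomized.

For $\alpha<2$ and $u>0$ we have $\mathbb E\min(1,u^2\rho_j^2)\le\frac{2}{2-\alpha}u^\alpha$. Hence, for any vector $a$,
$$\mathbb P\Big(\sum_ja_j^2\rho_j^2>t^2\Big)\le\sum_j\mathbb E\min\big(1,a_j^2\rho_j^2/t^2\big)\le C\|a\|_\alpha^\alpha\,t^{-\alpha}.\tag{1}$$
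Our bounds are expressed through the rate
$$\mathcal R_\alpha(s)=\min\big\{1,\;N^{(\alpha-1)/2}s^{-\alpha/2}\big\}.$$

## 4 Proposed Method

In Secs. 4.A–4.C, $\Gamma$ is any symmetric matrix with absolute row sums at most $1$. The decoder turns each batch into a very noisy but almost unbiased matrix estimate. It uses half of the batches to remove the large entries of $\Gamma$, and combines the others to estimate what remains (see Alg. 1).

*4.A. [Part 1] Row sampling:* Let $G$ be one batch, and suppose we observe $G^\top a$ for an unknown vector with $\|a\|_\alpha\le1$. For $\alpha=2$, set $\hat a=\langle g,a\rangle g$, where $g$ is the first column of $G$.

For $\alpha<2$, the sum $G^\top a=\sum_ja_j\rho_jg_j$ is often dominated by one term, which can be recognized by its direction. Draw an independent $g_0\sim\mathcal N(0,I_\ell)$, put $b=g_0+G^\top a$, and compute
$$s_j=\frac{\langle b,g_j\rangle}{\|g_j\|^2},\qquad r_j=\frac{\|b-s_jg_j\|}{\|g_j\|},$$
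$$\hat a_j=\frac{4r_j\rho_j^{\alpha-1}}{\alpha c_\ell}\operatorname{sgn}(s_j)\,\mathbb 1\{|s_j|\ge4r_j,\ r_j\le N^6\}.\tag{2}$$
Here $c_\ell=\mathbb E[(1-\eta/4)^{-1}\mathbb 1\{|\eta|\le1\}]\ge\frac12$, where $\eta=\zeta_1/\|(\zeta_2,\dots,\zeta_\ell)\|$ for a standard Gaussian $\zeta$. If a bound $\|a\|_\alpha\le\nu\le1$ is known, we apply the estimator to $a/\nu$ and multiply the result by $\nu$.

**Lemma 1.** *If $\|a\|_\alpha\le\nu\le1$, then, with the convention $0^0=1$,*
$$|\mathbb E\hat a_j-a_j|\le CN^{-6},\qquad \mathbb E\,\hat a\hat a^\top\preceq C\nu^\alpha\log N\,\operatorname{diag}(|a_j|^{2-\alpha})+CN^{-6}I.$$

The proof is in Appendix A.

Now let $A$ be symmetric, with absolute row sums at most $1$ and entries bounded by $\tau\in[1/N,1]$. Its rows satisfy the hypothesis with $\nu^\alpha=\tau^{\alpha-1}$. Let $X$ be the matrix obtained from $AG$ by estimating every row. Hölder's inequality gives $\sum_i|A_{ij}|^{2-\alpha}\le N^{\alpha-1}$, so
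$$|\mathbb EX_{ij}-A_{ij}|\le CN^{-6},\qquad\mathbb EX_{ij}^2\le C\tau\log N,\tag{3}$$
$$\mathbb EX^\top X\preceq vI,\qquad v:=C(\tau N)^{\alpha-1}\log N.\tag{4}$$

*4.B. [Part 2] Removing large entries:* For $\alpha>1$, the bound (4) improves as $\tau$ decreases. We therefore subtract a known matrix $B$ from $\Gamma$. This needs no new filtering, since $(\Gamma-B)G=\Gamma G-BG$.

**Lemma 2.** *Let $N$ exceed a sufficiently large constant, and let $1\le m\le N$. There is a deterministic $\tau\in[1/N,1]$ with $\tau\le C\log^2N/m$ such that $m$ batches yield a symmetric $B$ satisfying, with probability at least $1-N^{-3}$,*
$$|\Gamma_{ij}-B_{ij}|\le\min(|\Gamma_{ij}|,\tau)\quad\text{for all }i,j.\tag{5}$$

*Proof.* Initially (5) holds with $B=0$ and $\tau=1$. Suppose it holds at level $\tau$, and put $A=\Gamma-B$. Apply Part 1 to $\lceil C\log N\rceil$ groups of $\lceil C\tau^{-1}\log N\rceil$ unused batches. For $i\le j$, let $\hat A_{ij}$ be the median of the group means of $X_{ij}$. By (3) and the Chebyshev and Hoeffding inequalities, all these estimates are within $\tau/4$ of $A_{ij}$, except with probability $N^{-4}$.

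Add to $B_{ij}=B_{ji}$ the point of $[\hat A_{ij}-\tau/4,\hat A_{ij}+\tau/4]$ closest to zero. This point lies between $0$ and $A_{ij}$, and within $\tau/2$ of $A_{ij}$. Thus (5) now holds at level $\tau/2$.

Repeat while enough batches remain. The costs grow geometrically, so the final level satisfies $C\log^2N/\tau>m$. A round at level $\tau$ costs at least $2/\tau$ batches, so the level never falls below $1/N$. ∎

*4.C. [Part 3] Symmetric averaging:* All rows of $X$ are computed from the same signals, so they can be strongly correlated. For example, if $A=\mathbf 1\mathbf 1^\top/N$, every row tends to select the same node $j$, and $X$ resembles $\mathbf 1e_j^\top$. For this matrix $\mathbb EX^\top X=I$, but $\|\mathbb EXX^\top\|=N$. The sample mean of $m$ copies then has error of order $\sqrt{N/m}$, and so does its symmetric part.

Since $A$ is symmetric, each number $x^\top Ay$ has two estimates, $x^\top Xy$ and $y^\top Xx$. We order the directions by how much noise they receive, and use the estimate that has the noisier direction on the right. The ordering is learned from the samples.

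Given $X_1,\dots,X_m$ and $v>0$, put $J=\lceil5\log N\rceil$ and
$$\Sigma_0=I,\qquad\Sigma_t=\Sigma_{t-1}+\frac{J}{4mv}X_t\Sigma_{t-1}X_t^\top.$$
For $1\le j\le J$, define low-pass and band-pass filters of $\Sigma_t$ by
$$R_{t,j}=(I+2^{-j}\Sigma_t)^{-1},\qquad F_{t,j}=R_{t,j+1}-R_{t,j-1},$$
with $R_{t,0}=0$ and $R_{t,J+1}=I$. The estimator is
$$\tilde A=\frac1m\sum_{t=1}^m\operatorname{sym}Z_t,\qquad Z_t=\sum_{j=1}^JR_{t,j}X_tF_{t-1,j}.\tag{6}$$

**Proposition 3.** *Let $X_1,\dots,X_m$ be independent copies of a random $N\times N$ matrix $X$ with $\mathbb EX^\top X\preceq vI$. For every symmetric $A$,*
$$\mathbb E\|\tilde A-A\|\le C\log N\Big(\sqrt{v/m}+\|\mathbb EX-A\|\Big)+\frac{\|A\|}{N}.$$

The proof is in Appendix B.

> **Algorithm 1: One-Pass Kernel Approximation**
>
> **Require:** $S$ $\alpha$-signals $G$ and the product $\Gamma G$. Set $m=\lfloor S/(2\ell)\rfloor$.
>
> 1. Compute $B$ and $\tau$ from the first $m$ batches (Lemma 2).
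> 2. For each of the next $m$ batches $G_t$, compute $X_t$ from $(\Gamma-B)G_t$ (Part 1).
> 3. Compute $\tilde A$ by (6), with $v$ as in (4).
> 4. Return $\tilde\Gamma=B+\tilde A$ if its norm is at most $2$. Otherwise, or if $m=0$, return $0$.

*4.D. Complexity analysis:* The kernel is applied to $S$ signals, all in parallel. Decoding is dominated by (6) and takes $O(SN^3)$ arithmetic operations. This is slower than diagonalizing a known Laplacian. The gain is in the number of filtered signals, and it matters when the graph is unknown or each filtering is a costly experiment.

*4.E. Kernel approximation error:*

**Proposition 4.** *Let $\alpha\in[1,2]$ and $S\le N$. Let $\Gamma$ be symmetric with absolute row sums at most $\kappa$. Algorithm 1, applied to $\Gamma/\kappa$ and rescaled, satisfies*
$$\mathbb E\|\Gamma-\tilde\Gamma\|\le C\kappa\,\mathcal R_\alpha(S/\log^4N).$$

*Proof.* Take $\kappa=1$, so that $\|\Gamma\|\le1$. Step 4 cannot increase the error, and it bounds the error by $3$. We may therefore assume that $N$ is large and $m\ge1$. The failure of (5) contributes at most $3N^{-3}$.

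Condition on a matrix $B$ satisfying (5). Then $A=\Gamma-B$ satisfies the hypotheses of (3) and (4), and the $X_t$ are i.i.d. Proposition 3, with $\tau\le C\log^2N/m$ and $m\ge cS/\log N$, bounds the expected error by
$$\frac{C(\tau N)^{(\alpha-1)/2}\log^{3/2}N}{\sqrt m}+\frac CN\le CN^{(\alpha-1)/2}S^{-\alpha/2}(\log N)^{(3\alpha+1)/2}.$$
Finally, $(3\alpha+1)/2\le2\alpha$. ∎

For $\alpha=1$, rescaling the signals removes all dependence on the degrees.

**Proposition 5.** *Let $\Gamma=h(L)$ on any weighted graph with known degrees, and let $G$ consist of $S\le N$ signals with $\alpha=1$. From $\Gamma D^{1/2}G$ one can compute a symmetric $\tilde\Gamma$ and embeddings $\Phi_K\in\mathbb R^{K\times N}$ such that*
$$\mathbb E\|\Gamma-\tilde\Gamma\|\le\frac{C\kappa_h\log^2N}{\sqrt S},$$
$$\|\Gamma-\Phi_K^\top\Phi_K\|\le h(\lambda_{K+1})+2\|\Gamma-\tilde\Gamma\|\quad\text{for all }K<N.$$

*Proof.* After dividing $\Gamma$ by $\kappa_h$, the matrix $P=D^{-1/2}\Gamma D^{1/2}$ has absolute row sums at most $1$. We observe $PG$, and $d_iP_{ij}=d_jP_{ji}$. For each batch, estimate the rows of $P$ by Lemma 1 with $\nu=1$, and set
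$$X_{ij}=\sqrt{d_i/d_j}\;\hat P_{ij}\,\mathbb 1\{d_i\le N^4d_j\}.$$
A retained entry has bias at most $CN^{-4}$. A discarded entry has $|\Gamma_{ij}|=\sqrt{d_j/d_i}\,|P_{ji}|\le N^{-2}$. Hence $\|\mathbb EX-\Gamma\|\le C/N$.

By Lemma 1, $\mathbb EX^\top X$ is dominated by the diagonal matrix with entries
$$C\log N\sum_i\frac{d_i}{d_j}|P_{ij}|+\frac CN=C\log N\sum_i|P_{ji}|+\frac CN\le C\log N.$$
Proposition 3 with $m=S/\ell$ gives the first claim.

For the second, let $\Phi_K^\top\Phi_K$ retain the positive eigenvalues among the $K$ largest of $\tilde\Gamma$. By Weyl's inequality, every discarded eigenvalue has modulus at most $h(\lambda_{K+1})+\|\Gamma-\tilde\Gamma\|$. ∎

## 5 Lower bounds

The following assumption holds for all four kernels of [1], when their parameters make them nonconstant.

**Assumption 1.** *The filter $h$ is real-analytic near $1$, and $h'(1)<0$.*

**Proposition 6.** *Let $h$ satisfy Assumption 1, and let $1\le S\le cN/\log N$. For every decoder there is a regular weighted graph on $N$ nodes such that, with probability at least $1/2$, the error $\|h(L)-\tilde\Gamma\|$ is at least:*

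*(a) $c\,\mathcal R_\alpha(S\log N)$, for $\alpha$-signals;*

*(b) $c\,\mathcal R_2(S\log N)$, if $G$ is obtained by independent uniform sign changes of the rows of a matrix $U$ with $U^\top U=NI$ and $|U_{ij}|\le\sqrt2$;*

*(c) $c/\sqrt{S\log N}$, for signals of any distribution;*

*(d) $c$, for deterministic signals.*

The proof is in Appendix C. Case (b) covers the real Fourier and Hadamard constructions.

The hard graph in (a) hides the weights between a set $T$ of nodes and the rest. Every affected node also belongs to a random community of about $S\log N$ nodes, which masks the contribution of $T$. Only unusually large inputs on $T$ can be seen through this noise, and the tail index determines how often they occur.

## 6 Conclusion

In one pass, the number of random signals needed for a graph kernel is governed by their tails. It falls from about $\sqrt N/\varepsilon$ for Gaussian signals to about $\varepsilon^{-2}$ for Cauchy tails, independently of the rank. The results are theoretical and assume exact products. The hard instances are dense weighted graphs, so sparse graphs may allow better rates. We leave open the exact logarithmic factors and the existence of a nearly linear-time decoder.

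## A Proof of Lemma 1

By homogeneity we may take $\nu=1$. For $\alpha=2$, we have $\mathbb E\hat a=a$ and $\mathbb E\hat a\hat a^\top=\|a\|^2I+2aa^\top\preceq3I$.

Let $\alpha<2$ and fix $j$. Write
$$b=a_j\rho_jg_j+\nu_j\zeta,\qquad\nu_j^2=1+\sum_{k\ne j}a_k^2\rho_k^2.$$
The vector $\zeta$ is standard Gaussian and independent of $g_j$ and of all amplitudes. Let $\zeta_\parallel$ be its coordinate along $g_j$, let $\zeta_\perp$ be its orthogonal component, and put $\eta=\zeta_\parallel/\|\zeta_\perp\|$. Then
$$r_j=\nu_j\|\zeta_\perp\|/\|g_j\|,\qquad s_j=a_j\rho_j+\eta r_j.$$
In particular, $r_j$ and $\eta$ do not depend on $\rho_j$.

Let $\mathcal G$ be the event that $|\eta|\le1$ and $\frac12\le\|\zeta_\perp\|/\|g_j\|\le2$. For $C_0$ large, Gaussian concentration gives $\mathbb P(\mathcal G^c)\le N^{-20}$. We always have
$$|\hat a_j|\le CN^6\rho_j^{\alpha-1},\qquad\text{with }\ \mathbb E\rho_j^{2\alpha-2}=\frac{\alpha}{2-\alpha}.\tag{7}$$
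Since $\mathcal G$ is independent of $\rho_j$, its complement contributes at most $CN^{-8}$ to the first two moments of $\hat a_j$.

On $\mathcal G$, $a_j=0$ implies $\hat a_j=0$. Suppose $a_j>0$; the case $a_j<0$ is symmetric. On $\mathcal G\cap\{r_j\le N^6\}$, the indicator in (2) equals one exactly when
$$\rho_j\ge\rho_*:=4r_j(1-\eta/4)/a_j,$$
and then $s_j>0$. Since $r_j\ge\frac12$, we have $\rho_*\ge3r_j/a_j\ge1$. Integrating against the density $\alpha\rho^{-\alpha-1}$ gives
$$\mathbb E_{\rho_j}\hat a_j=\frac{4r_j}{c_\ell\rho_*}=\frac{a_j}{c_\ell(1-\eta/4)},\qquad\mathbb E_{\rho_j}\hat a_j^2\le Cr_j^2\rho_*^{\alpha-2}\le Cr_j^\alpha a_j^{2-\alpha}.$$

On $\mathcal G$ we also have $r_j\le2\nu_j$, and (1) gives $\mathbb P(\nu_j>t)\le Ct^{-\alpha}$. Thus $\mathbb P(\mathcal G\cap\{r_j>N^6\})\le CN^{-6}$, and the bias bound follows from the definition of $c_\ell$. The same tail bound gives $\mathbb E\min(2\nu_j,N^6)^\alpha\le C\log N$, so
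$$\mathbb E\hat a_j^2\le C|a_j|^{2-\alpha}\log N+CN^{-8}.$$

Finally, let $k\ne j$. If $\hat a_j\hat a_k\ne0$, the lines spanned by $g_j$ and $g_k$ are both within angle $\arctan\frac14$ of the line spanned by $b$. They are then within $\pi/6$ of each other. The latter event is independent of the amplitudes and has probability at most $N^{-20}$. By (7), $|\mathbb E\hat a_j\hat a_k|\le CN^{-8}$. The off-diagonal part of $\mathbb E\hat a\hat a^\top$ therefore has norm at most $CN^{-7}$. ∎

## B Proof of Proposition 3

We use the following consequence of Lieb's concavity theorem. Here $\mathbb E_{t-1}$ denotes conditional expectation given the past.

**Lemma 7** ([18]). *For an adapted sequence of bounded symmetric $n\times n$ matrices $Y_1,\dots,Y_m$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\big(Y_t-\log\mathbb E_{t-1}e^{Y_t}\big)\Big)\le n.$$

Since $\log M\preceq M-I$, Jensen's inequality yields
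$$\mathbb E\,\lambda_{\max}\Big(\sum_t\big(Y_t-\mathbb E_{t-1}(e^{Y_t}-I)\big)\Big)\le\log n.\tag{8}$$
We also use the Cauchy–Schwarz inequality in the form
$$\Big(\sum_jM_jM_j'\Big)\Big(\sum_jM_jM_j'\Big)^\top\preceq\Big\|\sum_jM_j'^\top M_j'\Big\|\,\sum_jM_jM_j^\top.\tag{9}$$

By scaling, assume $v=1$, and put $\gamma=J/(4m)$. The matrices $R_{t,j}$ increase with $j$ and decrease with $t$. From the definitions and $\Sigma_t\succeq I$,
$$0\preceq F_{t,j}\preceq I,\qquad\sum_jF_{t,j}\preceq2I,\qquad F_{t,j}\preceq I-R_{t,j-1}\preceq2^{1-j}\Sigma_t.\tag{10}$$

*Step 1: the filters reproduce symmetric matrices.* Since $A=A^\top$, we have $\operatorname{sym}(R_{t,j}AR_{t,j-1})=\operatorname{sym}(R_{t,j-1}AR_{t,j})$. The following sum therefore telescopes:
$$\operatorname{sym}\sum_jR_{t,j}AF_{t,j}=\operatorname{sym}(R_{t,J}A).\tag{11}$$
The variance hypothesis gives $\mathbb E\operatorname{tr}\Sigma_t\le(1+\gamma)\mathbb E\operatorname{tr}\Sigma_{t-1}$. Hence, for $t\le m$,
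$$\mathbb E\|I-R_{t,J}\|\le2^{-J}\,\mathbb E\operatorname{tr}\Sigma_t\le2^{-J}Ne^{J/4}\le1/N.\tag{12}$$

*Step 2: the filters change little in total.* Define
$$\Delta_{t,j}=R_{t-1,j}-R_{t,j},\qquad\Delta_t=\frac1J\sum_j\Delta_{t,j},\qquad\omega=\Big\|\sum_t\mathbb E_{t-1}\Delta_t\Big\|.$$
Then $0\preceq\Delta_{t,j}\preceq I$ and $\sum_t\Delta_t\preceq I$. Apply (8) to $Y_t=-\Delta_t$, using $I-e^{-\Delta_t}\succeq\Delta_t/2$. This gives
$$\mathbb E\,\omega\le2+2\log N.\tag{13}$$

*Step 3: both variances of $Z_t$ are controlled.* Applying (9) to $Z_t^\top$ and using (10), we get
$$\mathbb E_{t-1}Z_t^\top Z_t\preceq J\sum_jF_{t-1,j}^2\preceq2JI.\tag{14}$$
For the other side, write $Z_t=\sum_j(R_{t,j}X_tF_{t-1,j}^{1/2})F_{t-1,j}^{1/2}$. By (9) and (10),
$$Z_tZ_t^\top\preceq4\sum_j2^{-j}R_{t,j}X_t\Sigma_{t-1}X_t^\top R_{t,j}=\frac4\gamma\sum_jR_{t,j}\big(R_{t,j}^{-1}-R_{t-1,j}^{-1}\big)R_{t,j}.$$
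The $j$-th summand on the right equals $\Delta_{t,j}-\Delta_{t,j}R_{t-1,j}^{-1}\Delta_{t,j}$, which is at most $\Delta_{t,j}$. Therefore
$$Z_tZ_t^\top\preceq16m\,\Delta_t,\qquad\|Z_t\|\le4\sqrt m.\tag{15}$$

*Step 4: fluctuations.* Apply (8) to the block-diagonal matrices
$$Y_t=\frac1{4\sqrt m}\operatorname{diag}(\operatorname{sym}Z_t,\,-\operatorname{sym}Z_t).$$
They have norm at most one, so $e^{Y_t}-I\preceq Y_t+Y_t^2$. Moreover $(\operatorname{sym}Z)^2\preceq\frac12(ZZ^\top+Z^\top Z)$. With (13)–(15), we obtain
$$\mathbb E\Big\|\sum_t\operatorname{sym}(Z_t-\mathbb E_{t-1}Z_t)\Big\|\le4\sqrt m\log(2N)+\frac{8m\,\mathbb E\omega+Jm}{4\sqrt m}\le C\sqrt m\log N.\tag{16}$$

*Step 5: conditional means.* We have
$$\mathbb E_{t-1}Z_t=\sum_jR_{t-1,j}AF_{t-1,j}+\sum_jR_{t-1,j}(\mathbb EX-A)F_{t-1,j}-\mathbb E_{t-1}\sum_j\Delta_{t,j}X_tF_{t-1,j}.$$
By (11) and (12), the symmetric part of the first term is within $\|A\|/N$ of $A$ in expected norm. By (9), the second term has norm at most $\sqrt{2J}\,\|\mathbb EX-A\|$.

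For the third term, let $x,y$ be unit vectors. Cauchy–Schwarz and $\Delta_{t,j}^2\preceq\Delta_{t,j}$ give
$$\Big|\sum_{t,j}\mathbb E_{t-1}\,x^\top\Delta_{t,j}X_tF_{t-1,j}y\Big|\le\Big(\sum_{t,j}\mathbb E_{t-1}\,x^\top\Delta_{t,j}x\Big)^{1/2}\Big(\sum_{t,j}\|F_{t-1,j}y\|^2\Big)^{1/2}\le\sqrt{2mJ\omega}.$$
By (13), the sum over $t$ of the third terms has expected norm at most $C\sqrt m\log N$. Adding these bounds to (16) and dividing by $m$ proves the proposition. ∎

## C Proof of Proposition 6

We need the matrix Chernoff bound.

**Lemma 8** ([19, 20]). *Let $Y_i$ be psd $S\times S$ matrices of norm at most $R$, either independent or sampled uniformly without replacement from a finite family. If $\sum_i\mathbb EY_i\succeq\mu I$, then $\sum_iY_i\succeq\frac\mu2I$ except with probability $Se^{-\mu/(8R)}$.*

*Step 1: a family of graphs.* Let $N=2N_0$; for odd $N$, we add one isolated node with a unit loop. Fix a partition of $[N_0]$, let $\Pi$ be the matrix that averages over its cells, and put $P_0=\frac12(\mathbf 1\mathbf 1^\top/N_0+\Pi)$. Call a symmetric matrix $H$ *admissible* if $|H|\le P_0/2$ entrywise. For such $H$, the matrix
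$$P=\frac12\begin{bmatrix}P_0+H&P_0-H\\P_0-H&P_0+H\end{bmatrix}$$
is symmetric and stochastic. Its entries are between $\frac12$ and $\frac32$ times their values at $H=0$. Since $P_0^2\le\frac32P_0$ entrywise, we get $P^2\le7P$, and hence $P^k\le7^{k-1}P$.

By Assumption 1, the equation $h(1-\psi(s))=h(1)+s$ defines an analytic function $\psi(s)=\sum_{k\ge1}\psi_ks^k$ near zero, with $\psi_1>0$. For a small $\theta>0$ depending only on $h$, the linear term dominates the others entrywise in $\psi(\theta P)$, and $\psi(\theta)\le1$. Thus
$$W=\psi(\theta P)+(1-\psi(\theta))\,\mathbf 1\mathbf 1^\top/N$$
is the weight matrix of a graph with all degrees equal to $1$. Evaluating on $\mathbf 1$ and on $\mathbf 1^\perp$ shows that
$$h(L)=h(1)I+\theta P+(1-h(1)-\theta)\,\mathbf 1\mathbf 1^\top/N.$$

Let $G'$ be the top half of $G$ minus its bottom half. Given $G$, observing $h(L)G$ is equivalent to observing $HG'$. An estimate of $h(L)$ with error $\varepsilon$ gives an estimate $\tilde H$ with error at most $\varepsilon/\theta$. It therefore suffices to bound $\|\tilde H-H\|$ from below for a random admissible $H$. We extend the decoder arbitrarily to data from inadmissible $H$.

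*Step 2: the signals in case (a).* For a large constant $C_1$, put
$$n=\lceil C_1S\log N\rceil,\qquad p=\big\lfloor\min\{N_0/2,\,(N_0/n)^\alpha\}\big\rfloor.$$
The hypothesis on $S$ ensures $n\le N_0/4$. Choose $T\subset[N_0]$ of size $p$. Choose disjoint blocks of size $n$ outside $T$ that cover at least $N_0/4$ indices. The partition consists of these blocks and singletons.

Let $G_b$ be the rows of $G'$ in block $b$, and let $w=G'^\top\mathbf 1_T$. We claim that, with probability at least $0.8$, every $G_b$ has full column rank and
$$w^\top(G_b^\top G_b)^{-1}w\le Cp^{2/\alpha}S/n.\tag{17}$$

Put $q=S/\ell$. Given the amplitudes, the mean of $\|w\|^2$ is $\ell$ times a sum of $2pq$ squared amplitudes. By (1), or directly if $\alpha=2$, and by Markov's inequality,
$$\mathbb P\big(\|w\|^2\le C_2\ell(pq)^{2/\alpha}\big)\ge0.9.\tag{18}$$

Let $x$ be a row of $G'$. With probability at least $\frac12$, we have $\|x\|^2\ge\frac12\ell q^{2/\alpha}$. For $\alpha=2$ this is Gaussian concentration. For $\alpha<2$, one of the amplitudes entering $x$ is at least $q^{1/\alpha}$ with probability at least $1-1/e$, and we apply Gaussian concentration to that batch.

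Set $\tilde x=x\,\mathbb 1\{\|x\|^2\le C_2\ell q^{2/\alpha}\}$. Using (18) with $p=1$, we get $\mathbb E\|\tilde x\|^2\ge\frac15\ell q^{2/\alpha}$. The law of $\tilde x$ is invariant under orthogonal maps within each batch and under permutations of the batches. Hence $\mathbb E\tilde x\tilde x^\top$ is a multiple of $I$, and is at least $\frac15q^{2/\alpha-1}I$.

By Lemma 8, $G_b^\top G_b\succeq\frac1{10}nq^{2/\alpha-1}I$ except with probability $Se^{-n/(40C_2S)}$. For $C_1$ large, this holds for all blocks with probability at least $0.9$. Together with (18), it proves (17).

*Step 3: the hidden weights.* Fix signals satisfying (17). Let $u$ be standard Gaussian on the union of the blocks and zero elsewhere. On each block, let $\Xi_b$ be an independent matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1$. Set
$$H=\frac{u\mathbf 1_T^\top+\mathbf 1_Tu^\top}{4N_0}+\beta\bigoplus_b\Xi_b,\qquad\beta=\frac1{20n\sqrt{\log N}}.$$
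This matrix is admissible if all $|u_i|\le1$ and all entries of the $\Xi_b$ have modulus at most $5\sqrt{\log N}$. This event, denoted $\mathcal V$, is independent of the signals and has probability at least $\frac12(0.68)^{N_0}\ge e^{-N_0}$.

The data $HG'$ are determined by the quantities
$$u_b^\top G_b\qquad\text{and}\qquad\beta\,\Xi_bG_b+\frac{u_bw^\top}{4N_0}.$$
Let $Q_b$ and $O_b$ be orthonormal bases of the range of $G_b$ and of its orthogonal complement. By rotation invariance, $Q_b^\top u_b$, $O_b^\top u_b$, $Q_b^\top\Xi_bQ_b$ and $O_b^\top\Xi_bQ_b$ are independent. The last has i.i.d. standard Gaussian entries.

Reveal $Q_b^\top u_b$ and $Q_b^\top\Xi_bQ_b$ to the decoder. The remaining data are equivalent to
$$O_b^\top\Xi_bQ_b+(O_b^\top u_b)z_b^\top,\qquad z_b^\top=\frac{w^\top(Q_b^\top G_b)^{-1}}{4N_0\beta}.$$
By (17), the inequality $S\log N\le n$, and the choice of $p$,
$$\|z_b\|^2\le Cp^{2/\alpha}\,\frac{nS\log N}{N_0^2}\le C.$$
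Conditionally on all the data, the coordinates of the vectors $O_b^\top u_b$ are therefore independent Gaussians with variances $(1+\|z_b\|^2)^{-1}\ge c$. There are at least $N_0/8$ of them.

In dimension $k$, such a Gaussian vector lies in any given ball of radius $\delta\sqrt k$ with probability at most $(C\delta)^k$. So, for a small constant $c'$, every estimate $\tilde u$ satisfies
$$\mathbb P\big(\|\tilde u-u\|\le c'\sqrt{N_0}\big)\le e^{-2N_0}.$$
Conditionally on $\mathcal V$, this probability is at most $e^{-N_0}$.

On the blocks, $u=(4N_0/p)H\mathbf 1_T$. Thus $\tilde H$ gives an estimate of $u$ with error at most $4N_0p^{-1/2}\|\tilde H-H\|$. Conditionally on $\mathcal V$, with probability at least $0.8(1-e^{-N_0})\ge\frac12$ over the signals and $H$,
$$\|\tilde H-H\|\ge c\sqrt{p/N_0}\ge c\,\mathcal R_\alpha(S\log N).$$
Averaging over $H$ proves (a).

*Case (b).* Label the nodes uniformly at random. Each block involves $2n$ rows of $U$, sampled without replacement. By Lemma 8, with probability at least $0.95$ their Gram matrix is at least $nI$ for every block.

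Given $U$ and the labels, the rows of $G'$ are independent and centered, with squared norms at most $8S$. The mean of $G_b^\top G_b$ is the Gram matrix just considered. A second use of Lemma 8 gives $G_b^\top G_b\succeq\frac n2I$ for all $b$, with probability at least $0.95$. Also $\mathbb E\|w\|^2\le4pS$. Hence (17) holds with $\alpha=2$ and probability at least $0.8$, and Step 3 applies.

*Case (c).* Take a single block of size $n=2S$ and $H=\beta\,\Xi_b$. Let $O$ have $S$ orthonormal columns orthogonal to the range of $G_b$. The first column of $O^\top\Xi_bO$ is Gaussian with covariance at least $I$, and is independent of the data. With probability at least $0.9$, the error is therefore at least $c\beta\sqrt S\ge c/\sqrt{S\log N}$. Conditioning on admissibility at most doubles the complementary probability.

*Case (d).* A vertex $u$ of the polytope $\{u\in[-1,1]^{N_0}:u^\top G'=0\}$ has at least $N_0-S\ge N_0/2$ coordinates equal to $\pm1$. The admissible matrices $0$ and $uu^\top/(4N_0)$ give the same data and are at distance at least $1/8$. For one of them, the error is at least $1/16$ with probability at least $1/2$. ∎
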